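# The Separator Cost of Grid Symmetry in Relative-Position Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

An attention head that scores pairs by their row-major offset keeps only two or three offset classes once it must respect the symmetries of the grid. We ask whether a different way of writing the grid restores its geometry, and how long the sequence must then be. The **separator cost** of a relation between cells is the least number of unused positions in any serialization whose offsets determine that relation. On an $n\times n$ board with $n\ge9$, the relation "same row or column" costs exactly $n-1$ separators, so no reordering alone suffices. The optimum is unique up to relabeling and reads the board along broken diagonals. This follows from a rigidity theorem: every serialization that resolves lines with at most $n^2/10$ separators is a Chinese remainder labeling. Adding the $b\times b$ boxes of Sudoku raises the cost to exactly $2b^3+b^2-b-2$ for $b\ge21$. Resolving all displacements up to rotation and reflection costs exactly $(n-1)^2$ for $n\ge39$, and a convolution window of radius $k\le n/2$ costs exactly $k(n-1)$. All lower bounds hold for arbitrary injective position assignments.

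## 1 Introduction

A sequence model must be given a board in some order. With relative positions, a head then learns about the placement of two cells from one integer, the difference of their indices. Hong et al. (2026) showed that this is very restrictive in row-major order. Exact equivariance under the eight symmetries of the square leaves two offset classes on even boards and three on odd boards. Such a head cannot tell from the offset whether two cells lie on a common line, which is the basic constraint of a Latin square or a Sudoku.

Their theorem fixes the serialization, but the serialization is a design choice. We can use a snake, a spiral, a Hilbert curve, or any other of the $(n^2)!$ orders. We can also skip indices, as a newline does. How much of the collapse can these choices undo?

Rows alone, columns alone, or boxes alone are easy to expose: put each of them in its own residue class modulo $n$. Symmetry requires rows and columns together. Figure 1 shows a way to expose both with $n-1$ unused indices. We prove that for $n\ge9$ nothing shorter works, and that every reasonably short solution has the same arithmetic form.

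$$
\begin{array}{|c|c|c|c|}\hline
0&16&12&8\\\hline 5&1&17&13\\\hline 10&6&2&18\\\hline 15&11&7&3\\\hline
\end{array}
$$

*Figure 1: **Broken diagonals expose rows and columns.** Entries are sequence positions, and positions 4, 9 and 14 are unused. Two cells share a line exactly when their offset is divisible by 4 or by 5.*

Our contributions are:

- **Rigidity for every serialization.** If offsets determine collinearity and at most $n^2/10$ positions are unused, then rows and columns lie in residue classes of two coprime moduli (Theorem 4.2). The order $n^2$ of this threshold is optimal.
- **Exact costs of puzzle constraints.** We determine the cost of lines, with all optimal serializations, and the cost of lines together with boxes (Theorems 4.3 and 4.5).
- **Exact costs of displacements.** For isotropic kernels and for convolution windows, padding each row is optimal among all position assignments, including nonlinear ones (Theorems 4.6 and 4.7).

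*Table 1: **Separator costs.** The last column gives what we prove for the $9\times9$ board.*

| Offsets must determine | Exact cost | Range | $n=9$ |
|---|---|---|---|
| Same row or column | $n-1$ | $n\ge9$ | $8$ |
| Same row or column, and same box | $2b^3+b^2-b-2$ | $n=b^2,\ b\ge21$ | $8$ to $58$ |
| Displacement up to symmetry | $(n-1)^2$ | $n\ge39$ | $46$ to $64$ |
| Displacement within radius $k$ | $k(n-1)$ | $1\le k\le n/2$ | $8k$ |

## 2 Related Work

**Equivariance and serialization.** Equivariant layers can be built by tying parameters or by using invariant two-dimensional positional encodings (Ravanbakhsh et al., 2017; Romero and Cordonnier, 2021). The closest work is Hong et al. (2026), who derive the tying condition for one-dimensional relative scores and solve it for row-major order. Proposition 3.1 is their argument with the position map left free. Kazemian et al. (2026) show that, in their row-major layout, a sequence-relative bias cannot route a toroidal neighborhood. Candogan et al. (2026) use space-filling curves as spatial priors. These works study particular orders, whereas we optimize over all of them.

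**Index maps in signal processing.** Our constructions use classical devices. The Chinese remainder index map underlies the prime-factor FFT (Good, 1958) and the convolution algorithms of Agarwal and Cooley (1977). Padding rows is Kronecker substitution, and it also appears in the helix of Claerbout (1998). Our contribution is the converse: these devices are optimal, and for short line-resolving sequences the first is forced.

**Induced subgraphs of Cayley graphs.** Resolving a graph by offsets means embedding it as an induced subgraph of a Toeplitz graph. Babai and Sós (1985) study worst-case embeddings into Cayley graphs, and Erdős and Evans (1989) study representations modulo an integer. Fokam Souop and Bitjoka (2026) give bounds and exact values for the smallest abelian host of an individual graph. The rook's graph and the Sudoku graph are themselves abelian Cayley graphs, so a bound valid for all abelian hosts cannot detect any cost here. Harrington et al. (2020) minimize the number of distinct edge differences, but do not require edges and non-edges to have different ones.

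## 3 Separator Cost

### 3.1 Serializations and what they resolve

Let $\Lambda=\{0,\dots,n-1\}^2$ and $N=n^2$. A *serialization* is an injective map $p:\Lambda\to\mathbb Z$, normalized so that $\min p=0$. Its offsets are $d(u,v)=p(v)-p(u)$ and its length is $L=\max p+1$. The $s=L-N$ unused positions are *separators*. They may be skipped indices or tokens masked out of attention.

We say that $p$ *resolves* a function $f$ on $\Lambda\times\Lambda$ if $f(u,v)$ depends only on $d(u,v)$. The *separator cost* $\sigma(f)$ is the least $s$ over all such $p$. A *line* is a row or a column. We study four functions.

- $f_{\rm line}(u,v)$ records whether $u$ and $v$ share a line.
- For $n=b^2$, $f_{\rm Sud}(u,v)$ records both whether they share a line and whether they share a $b\times b$ box.
- $f_{\rm iso}(u,v)$ is the orbit of $v-u$ under the symmetry group $D_4$ of the square. For $n=9$ these are the 45 classes in the positional pilot of Hong et al. (2026).
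- $f_k(u,v)$ equals $v-u$ if $\|v-u\|_\infty\le k$, and equals a fixed symbol otherwise.

The first three are $D_4$-invariant. The fourth is what an offset kernel needs in order to reproduce every zero-padded $(2k+1)\times(2k+1)$ filter, as in the first layer of a group convolution (Cohen and Welling, 2016).

### 3.2 Equivariant heads

A *relative-score head* has finite logits $\ell_{d(u,v)}(Q_u,K_v)$ for all cells $u,v$, applies a softmax over $v$, and averages the values $V_v$. A group $G$ of cell permutations acts on $Q,K,V$ by moving positions only.

**Proposition 3.1 (Tying; after Hong et al., 2026).** *The head is $G$-equivariant for all $Q,K,V$ if and only if $\ell_{d(gu,gv)}=\ell_{d(u,v)}$ for all $g,u,v$. If $f$ is $G$-invariant, then $p$ resolves $f$ if and only if some $G$-equivariant head gives different score functions to pairs with different values of $f$.*

The *offset classes* are the equivalence classes generated by these ties. Appendix A.1 gives the proof.

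## 4 Results

### 4.1 Reordering restores many classes

The bound of two or three classes is special to row-major order.

**Proposition 4.1.** *If $n\ge3$ and $n\not\equiv2\pmod4$, some serialization without separators has at least $\lfloor n^2/8\rfloor+1$ offset classes under $D_4$.*

The construction puts each orbit of cells inside one residue class (Appendix A.1). Counting classes therefore cannot give an obstruction that holds for all orders. We ask instead which relations the classes can express.

### 4.2 Short serializations that resolve lines are arithmetic

Call $p$ a *Chinese remainder labeling* if there are coprime $m_1,m_2\ge n$ such that, for all cells $u,v$,

$$
u,v\text{ share a row}\iff m_1\mid d(u,v),\qquad
u,v\text{ share a column}\iff m_2\mid d(u,v).
$$

**Theorem 4.2 (Chinese remainder rigidity).** *Let $n\ge9$. A serialization with at most $n^2/10$ separators resolves $f_{\rm line}$ if and only if it is a Chinese remainder labeling.*

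The hypothesis does not ask offsets to tell rows from columns. That they do so is part of the conclusion. In the proof, any four positions that are not too far apart can be translated onto occupied positions. Local properties of the board therefore hold for the integers themselves, and they force two arithmetic progressions. Appendix A.2 gives the details. It also shows that $1/10$ cannot be replaced by any constant above $1/2$.

**Theorem 4.3 (Cost of lines).** *For $n\ge9$, $\sigma(f_{\rm line})=n-1$. Up to transposition and permutations of rows and columns, the only optimal serialization is*

$$
p^\star(r,c)=(n+1)\big((r-c)\bmod n\big)+c .
$$

The $9\times9$ board thus needs exactly 89 positions. The bias $\mathbf 1[n\mid d]+\mathbf 1[n+1\mid d]$ is a sum of cosines with frequencies $2\pi j/n$ and $2\pi j/(n+1)$. Rotary planes at those frequencies compute it from constant queries and keys.

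For the larger symmetry group of a Latin square, we obtain an exact threshold for collapse.

**Corollary 4.4.** *Let $n\ge9$, and let $G$ be generated by row permutations, column permutations and transposition. Under every serialization with fewer than $n-1$ separators, a $G$-equivariant head is equivariant under all permutations of the cells. Under $p^\star$, its offset classes distinguish all three $G$-orbits of pairs.*

It also follows that, for $n\ge9$, the smallest circulant graph with an induced $K_n\square K_n$ has exactly $n(n+1)$ vertices. Appendix A.3 proves these statements.

### 4.3 Boxes raise the cost to order $n^{3/2}$

**Theorem 4.5 (Cost of Sudoku).** *Let $n=b^2$. For $b\ge2$,*

$$
\sigma(f_{\rm Sud})\le 2b^3+b^2-b-2,
$$

*with equality for $b\ge21$.*

Boxes force each of the two moduli to be a product of two integers that are at least $b$. The cheapest coprime choice is $b^2$ and $(b+1)^2$, and exactly $b+2$ positions of the resulting period can be dropped (Appendix A.4).

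### 4.4 Padding rows is optimal for displacements

**Theorem 4.6 (Cost of isotropic kernels).** *For $n\ge4$,*

$$
(n-1)^2-2n\le\sigma(f_{\rm iso})\le(n-1)^2,
$$

*and $\sigma(f_{\rm iso})=(n-1)^2$ for $n\ge39$.*

With $(n-1)^2$ separators, row padding already resolves the displacement itself. Symmetry reduces the number of displacement parameters by a factor of almost eight, yet on large boards it saves no position. The reason is that the pairs sharing an offset form a partial isometry of the board, and only a translation can cover many of them (Appendix A.5).

**Theorem 4.7 (Cost of convolution windows).** *For $1\le k\le n/2$, $\sigma(f_k)=k(n-1)$.*

In particular, one newline between consecutive rows is optimal for $3\times3$ filters (Appendix A.6). That layout and $p^\star$ occupy the same positions. Filling the runs with rows exposes neighbors, and filling them with broken diagonals exposes lines.

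## 5 Limitations and Discussion

Our results concern the information in offsets. A deep model may compute a relation that its offsets do not resolve, for example by composing local steps or by using delimiter tokens as landmarks. The constructions also need suitable score functions, so reindexing a pretrained RoPE model does not by itself make it equivariant. We report no training experiments.

The size thresholds are not optimized, and two entries of Table 1 remain open at $n=9$. Theorem 4.5 asks for lines and boxes separately, and we have not determined the cost of their union. The best asymptotic constant in Theorem 4.2 lies between $1/10$ and $1/2$.

## 6 Conclusion

Reordering a grid can restore many offset classes, but for $n\ge9$ it cannot make offsets determine collinearity. Separators can. Lines, Sudoku constraints and isotropic kernels need on the order of $n$, $n^{3/2}$ and $n^2$ of them, and on large boards each cost has an exact formula.

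## Appendix A: Proofs

We write $P=p(\Lambda)\subseteq\{0,\dots,L-1\}$. In Appendices A.2–A.4 we identify a cell with its position.

### A.1 Tying and class counts

*Proof of Proposition 3.1.* Equivariance for every $V$ means that the attention weight of $(gu,gv)$ on the transformed input equals the weight of $(u,v)$ on the original input. Divide this identity by its instance $v=u$ and take logarithms:

$$
\ell_{d(gu,gv)}(Q_u,K_v)-\ell_0(Q_u,K_u)=\ell_{d(u,v)}(Q_u,K_v)-\ell_0(Q_u,K_u).
$$

Since $Q_u$ and $K_v$ are arbitrary, the ties follow. Conversely, under the ties $g$ permutes the rows and columns of the logit matrix together, and softmax commutes with this.

If $p$ resolves an invariant $f$, let $\ell_d$ be a constant that encodes the value of $f$ at offset $d$. This head satisfies the ties. If $p$ does not resolve $f$, two pairs with different values share an offset, and hence a score function. ∎

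*Proof of Proposition 4.1.* Put $m=\lfloor N/8\rfloor$. Then $N=8m$ for even $n$ and $N=8m+1$ for odd $n$. Apart from the central cell of an odd board, all $D_4$-orbits have size 4 or 8, so the number of orbits of size 4 is even. Pairing them gives $m$ invariant sets of eight cells.

Assign these sets to the residue classes modulo $m$ in $\{0,\dots,8m-1\}$. Put the central cell, if there is one, at $8m$. Then $p(gu)\equiv p(u)\pmod m$, so ties preserve $d\bmod m$. Nonzero offsets take all $m$ residues, and offset $0$ forms a further class. ∎

### A.2 Chinese remainder rigidity

A Chinese remainder labeling resolves lines by definition. For the converse, assume that $n\ge9$, that $s\le N/10$, and that $p$ resolves $f_{\rm line}$. Set

$$
H=L-4s-1,\qquad W=\{0,\dots,H\}.
$$

Then

$$
|P\cap W|\ge H+1-s=N-4s\ge 3N/5. \tag{1}
$$

**Lemma A.1 (Translation).** *Every subset of $W$ with at most four elements has a translate inside $P$.*

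*Proof.* Its translates by $0,1,\dots,4s$ lie in $\{0,\dots,L-1\}$. Each element lands on a separator in at most $s$ of these $4s+1$ translates. ∎

**Lemma A.2 (Spacing).** *Let $x_1<\dots<x_n$ lie in $\{0,\dots,L-1\}$, with consecutive differences at least $3n/5$. Then $x_3\le H$, and $x_{i+2}-x_i\le H$ for every $i$.*

*Proof.* Any $n-3$ of the consecutive differences sum to at least $3n(n-3)/5\ge2N/5\ge4s$, because $n\ge9$. Apply this to the differences after $x_3$, and to those outside $[x_i,x_{i+2}]$. ∎

Let $D$ be the set of offsets between distinct collinear cells. Let $\Gamma$ be the graph on $\mathbb Z$ in which $x$ and $y$ are adjacent when $y-x\in D$. Since $p$ resolves lines, $\Gamma[P]$ is the rook's graph.

Every clique of the rook's graph lies in a line, and every cell lies on two lines. This gives the standard fact that it has no induced *claw* ($K_{1,3}$) and no induced *diamond* ($K_4$ minus an edge). By Lemma A.1 and translation invariance, neither does $\Gamma[W]$.

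**Lemma A.3 (Two progressions).** *The set $D\cap W$ is a disjoint union of at most two cliques with no edges between them. Each such clique with at least two elements consists of all positive multiples in $W$ of some integer $m$.*

*Proof.* The set $D\cap W$ is the neighborhood of $0$ in $\Gamma[W]$. An induced three-vertex path in it would form a diamond with $0$, so its components are cliques. Three components would give a claw.

Let $C$ be a component with at least two elements, and put $C'=C\cup\{0\}$. We claim that a vertex $w\in W$ adjacent to two members of $C'$ belongs to $C'$. If it did not, the absence of diamonds would make it adjacent to all of $C'$. It would then be a neighbor of $0$ in the component $C$, a contradiction.

Let $x<y<z$ be consecutive elements of $C'$. The integer $x+z-y$ lies strictly between $x$ and $z$, and it is adjacent to both because $z-y$ and $y-x$ lie in $D$. By the claim it equals $y$. Hence $C'=\{0,m,\dots,jm\}$ with $j\ge2$. Finally, $(j+1)m$ is adjacent to $jm$ and $(j-1)m$, so by the claim it lies outside $W$. ∎

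*Proof of Theorem 4.2.* Call the integers $m$ supplied by Lemma A.3 *moduli*. They have four properties.

(a) There are at most two moduli, and no positive element of $W$ is a multiple of both.

(b) Two cells in $W$ that are congruent modulo a modulus are collinear.

(c) Three collinear cells $x<y<z$ with $z-x\le H$ are congruent modulo some modulus. Indeed, $y-x$ and $z-x$ are adjacent elements of $D\cap W$.

(d) Every modulus is at least $3n/5$. By (b), each of its residue classes contains at most $n$ cells of $W$, so this follows from (1).

*There are two moduli.* At most $4n$ cells of $W$ lie on a line with at most two cells in $W$. Since $3N/5>4n$, some cell $x\in W$ has at least three cells of its row and three of its column in $W$. By (c), it belongs to a congruent triple in each line. If both triples used the same modulus, (b) would make a row-mate of $x$ collinear with a column-mate of $x$, which is false.

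Both cliques of Lemma A.3 are therefore progressions. By (d), every positive element of $D$ is at least $3n/5$.

*Each line lies in one residue class.* Lemma A.2 now applies to the positions of any line. By (c), each three consecutive cells of the line are congruent modulo a modulus. Successive triples share a difference in $W$, so by (a) they use the same modulus. Thus each line has one modulus and one residue.

*Different lines lie in different classes.* Suppose two lines have the same modulus and residue. By (b), their cells in $W$ form a clique, which lies in a single line. By Lemma A.2, each of the two lines contributes at least three cells. Hence the lines coincide.

Every row meets every column, so a row and a column never have the same modulus. All rows therefore use one modulus $m_1$, with distinct residues. All columns use the other modulus $m_2$, with distinct residues. In particular $m_1,m_2\ge n$.

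*The moduli are coprime.* Any two cells are joined by a row step and a column step. All positions are therefore congruent modulo $\gcd(m_1,m_2)$. If this number were at least 2, we would have $L\ge2N-1$, contrary to $L\le1.1N$. ∎

**The threshold has the right order.** Let $n$ be even. Define $y(r,c)\in[0,n(n+1)/2)$ by

$$
y\equiv r\pmod{n+1},\qquad y\equiv\lfloor c/2\rfloor\pmod{n/2},
$$

and put $p=3y+(c\bmod2)$. An offset determines both the change in $y$ and the change in $c\bmod 2$, so $p$ resolves lines. It uses fewer than $(n^2+3n)/2$ separators. Each row contains two consecutive positions, so $p$ is not a Chinese remainder labeling.

### A.3 The cost of lines

Keep the assumptions of Appendix A.2. Put $M=m_1m_2$ and $e_i=m_i-n$. A line spans at least $(n-1)m_i$, so $m_i<1.1n^2/(n-1)<5n/4$. Hence $e_1+e_2+1\le n$.

Call an integer *admissible* if it has the residue of a row modulo $m_1$ and the residue of a column modulo $m_2$. Every admissible integer is congruent modulo $M$ to an element of $P$. Therefore

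$$
\text{no integer }x\text{ with }L\le x<M\text{ is admissible.} \tag{2}
$$

Any $e_1+e_2+1$ consecutive integers have distinct residues for both moduli, so at most $e_1+e_2$ of them are inadmissible. Thus $M-L\le e_1+e_2$, which is equivalent to

$$
s\ge(n-1)(e_1+e_2)+e_1e_2. \tag{3}
$$

*Proof of Theorem 4.3.* We have $p^\star\equiv r\pmod n$, $p^\star\equiv c\pmod{n+1}$, and $0\le p^\star\le n^2+n-2$. This gives the upper bound.

Suppose $p$ resolves lines with $s\le n-1$. Since $n-1\le N/10$, Theorem 4.2 applies. Coprimality gives $e_1+e_2\ge1$, so (3) forces $s=n-1$ and $e_1+e_2=1$.

After transposing we may take $m_1=n$ and $m_2=n+1$, and then $L=M-1$. By (2), the residue modulo $n+1$ that no column uses is $n$. Number the rows and columns by their residues. Then $p$ and $p^\star$ agree modulo $M$ and both take values in $[0,M)$, so they are equal. ∎

*Proof of Corollary 4.4.* The $G$-orbits of pairs are equal cells, distinct collinear cells, and non-collinear cells. With fewer than $n-1$ separators, some offset occurs in both of the last two orbits. Proposition 3.1 then ties all nonzero offsets, so the ties hold for every permutation of the cells. Under $p^\star$ the three orbits have disjoint sets of offsets. ∎

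For the claim about circulants, an induced embedding of $K_n\square K_n$ in a circulant on $\mathbb Z_m$ gives a line-resolving serialization of length at most $m$. Hence $m>N$. Rotate the embedding so that the residue $m-1$ is unused. Then $m-1\ge n^2+n-1$. Reducing $p^\star$ modulo $n(n+1)$ attains this bound.

### A.4 The cost of Sudoku

*Proof of Theorem 4.5.* Write $s_0=2b^3+b^2-b-2$.

*Construction.* Write $r=bB+i$ and $c=bC+j$, with $B,C,i,j\in\{0,\dots,b-1\}$. Define $p\in[0,b^2(b+1)^2)$ by

$$
p\equiv B+bi\pmod{b^2},\qquad p\equiv C+(b+1)j\pmod{(b+1)^2}.
$$

Two cells share a row, a column, or a box exactly when their offset is divisible by $b^2$, $(b+1)^2$, or $b(b+1)$, respectively. The second residue is at most $(b+1)^2-b-3$. Hence $L\le b^2(b+1)^2-b-2=N+s_0$.

For the lower bound, let $b\ge21$ and suppose $p$ resolves $f_{\rm Sud}$ with $s\le s_0$. Then $s\le b^4/10$, so Appendices A.2 and A.3 apply.

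*Boxes lie in residue classes.* Let $E$ be the set of offsets within boxes, and let $q$ be its least positive element. A box has $n$ cells, so $q\le(L-1)/(n-1)\le H$.

For $q\le x\le H$, translate $\{0,x-q,x\}$ into $P$ by Lemma A.1. Sharing a box is an equivalence relation, so $x\in E$ if and only if $x-q\in E$. Hence $E\cap W=q\mathbb Z\cap W$.

The cells of $W$ in one class modulo $q$ therefore lie in one box, and (1) gives $q\ge3n/5$. By Lemma A.2, every box meets $W$ and has consecutive differences at most $H$. So every box lies in one class modulo $q$, and different boxes lie in different classes. In particular $q\ge b^2$.

*The moduli factor.* Put $q_i=\gcd(q,m_i)$ and $a_i=m_i/q_i$, and write $q=hq_1q_2$ with $h$ a positive integer. The $b$ rows through a box have distinct residues modulo $m_1$ that agree modulo $q_1$. Thus $a_1\ge b$, and likewise $a_2\ge b$.

The $b$ cells common to a box and a row are congruent modulo $\operatorname{lcm}(q,m_1)=qa_1$. Hence $(b-1)qa_1<L$, and likewise $(b-1)qa_2<L$. Multiply these inequalities and use $qa_1a_2=hM$:

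$$
h<\frac{L^2}{(b-1)^2qM}\le\frac{1.21\,b^8}{(b-1)^2b^6}<2 .
$$

So $q=q_1q_2$. A *stack* is a set of $b$ boxes on the same columns. Its boxes agree modulo $q_2$ and differ modulo $q$, so they differ modulo $q_1$. Thus $q_1\ge b$. In the same way, boxes on the same rows differ modulo $q_2$. Different stacks therefore have different residues modulo $q_2$, and $q_2\ge b$.

*Optimizing the factors.* The moduli are coprime, so after transposing we may assume that $b\nmid m_2$. Then $q_2,a_2\ge b+1$. Unless $(q_1,a_1,q_2,a_2)=(b,b,b+1,b+1)$, we have $e_1+e_2\ge3b+1$. In that case (3) gives $s\ge(b^2-1)(3b+1)>s_0$, a contradiction.

So $m_1=b^2$ and $m_2=(b+1)^2$, and every residue modulo $m_1$ belongs to a row. The stacks occupy $b$ of the $b+1$ classes modulo $b+1$. Within each occupied class, exactly one residue modulo $m_2$ belongs to no column.

It follows that if $x$ and $x+b+1$ are both inadmissible, then $x$ lies in the one unoccupied class. This cannot hold for both $x$ and $x+1$, so there are no $b+3$ consecutive inadmissible integers. By (2), $L\ge M-b-2=N+s_0$. ∎

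### A.5 The cost of isotropic kernels

The serialization $p=(2n-1)r+c$ resolves $v-u$ and has $(n-1)^2$ separators. For the lower bounds, let $n\ge4$ and let $p$ resolve $f_{\rm iso}$.

Label a nonzero displacement class by $K=(a,b)$, with $a\ge b\ge0$. It has $|K|=4$ elements if $b\in\{0,a\}$, and $|K|=8$ otherwise. Each element is the displacement of $\mu=(n-a)(n-b)$ ordered pairs.

Let $\nu(K)$ be the number of offsets of pairs in class $K$. It is even, because reversing a pair negates its offset. Different classes use disjoint sets of offsets, so $\sum_K\nu(K)\le2L-2$. Since $\sum_K|K|=4n^2-4n$, we obtain

$$
s\ge(n-1)^2+\tfrac12\sum_K\big(\nu(K)-|K|\big). \tag{4}
$$

Call a displacement *uniform* if all pairs with that displacement have the same offset.

**Lemma A.4 (Small deficit).** *If $a\le n-3$, then $\nu(K)\ge|K|$, and $\nu(K)\ge|K|+2$ unless every element of $K$ is uniform. The classes with $a\ge n-2$ contribute at least $-4n$ to the sum in (4).*

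*Proof.* Fix an offset of class $K$, and call the set of pairs with this offset its *fiber*. If $(u,u+w)$ and $(u',u'+w')$ lie in the fiber, then $d(u,u')=d(u+w,u'+w')$. These two pairs therefore have the same Euclidean length, which gives

$$
2\langle u'-u,\,w'-w\rangle+\|w'-w\|_2^2=0. \tag{5}
$$

For fixed $u'$ and $w\ne w'$, equation (5) confines $u$ to a straight line with normal $w'-w$. There are three cases.

- If the fiber contains one displacement, it has at most $\mu$ pairs.
- If it contains exactly two, the first cells for each lie on a straight line inside a rectangle of $n-a$ by $n-b$ cells. The fiber has at most $2(n-b)$ pairs.
- If it contains at least three, each occurs once. Indeed, three points $w,w',w''$ of a circle are not collinear, so $u$ lies on two non-parallel lines. The fiber has at most $|K|$ pairs.

The class has $|K|\mu$ pairs in total, so

$$
\nu(K)\ge\frac{|K|\,\mu}{\max\{\mu,\;2(n-b),\;|K|\}}. \tag{6}
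$$

If $a\le n-3$, then $\mu$ strictly exceeds the other two terms of the maximum. Hence $\nu(K)\ge|K|$, and equality forces each fiber to consist of all pairs with one displacement. Evenness gives the first claim.

If $a=n-2$, then (6) gives $\nu(K)\ge|K|$ except when $b=n-3$, where the deficit $|K|-\nu(K)$ is at most 2.

If $a=n-1$, the bound $\nu(K)\ge2$ limits the deficit to 2 for $b\in\{0,n-1\}$ and to 6 for $b=n-2$. For $1\le b\le n-3$, (6) gives $\nu(K)\ge3$, and hence $\nu(K)\ge4$. The total deficit is at most $2+2+2+6+4(n-3)=4n$. ∎

**Lemma A.5 (Nonlinear surplus).** *If $n\ge6$ and $p$ is not affine, the classes with $a\le n-3$ contribute at least $(n-3)(n-4)/8$ to the sum in (4).*

*Proof.* For some coordinate unit vector $e$, the function $u\mapsto d(u,u+e)$ is not constant. Its domain is a rectangle, so it differs at two neighboring cells $u,u'$.

Let $w$ satisfy $u+w,u'+w\in\Lambda$. We have

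$$
d(u,u+e)=d(u,u+w)-d(u+e,u+w),
$$

and the same identity holds at $u'$. So $w$ and $w-e$ are not both uniform.

These vectors $w$ form a product of two integer intervals, of sizes $n$ and $n-1$, each containing $0$. Requiring $\|w\|_\infty\le n-4$ removes at most three values from each interval. At least $(n-3)(n-4)$ vectors remain.

A given displacement occurs at most once as $w$ and at most once as $w-e$. There are therefore at least $(n-3)(n-4)/2$ non-uniform displacements of sup norm at most $n-3$. They occupy at least $(n-3)(n-4)/16$ classes. By Lemma A.4, each of these classes contributes at least 2, and no class with $a\le n-3$ contributes a negative amount. ∎

*Proof of Theorem 4.6.* Inequality (4) and Lemma A.4 give $s\ge(n-1)^2-2n$.

Now let $n\ge39$, so that $(n-3)(n-4)/8\ge4n$. If $p$ is not affine, the two lemmas show that the sum in (4) is nonnegative.

If $p$ is affine, a symmetry of the board brings it to the form $\alpha r+\beta c$ with integers $\alpha\ge\beta\ge1$. Then $L=(\alpha+\beta)(n-1)+1$. Suppose $\alpha+\beta\le2n-1$. For each $x\in\{-1,0\}$, the displacements $(x,n-1)$ and $(x+\beta,n-1-\alpha)$ both occur on the board and have the same offset. Their squared lengths must agree. But the difference of these squared lengths changes by $2\beta\ne0$ between the two values of $x$. Hence $\alpha+\beta\ge2n$, and $s\ge(n-1)^2$. ∎

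### A.6 The cost of convolution windows

*Proof of Theorem 4.7.* The serialization $p=(n+k)r+c$ has $k(n-1)$ separators. If displacements $(x,y)$ and $(x',y')$ have the same offset and $|y|\le k$, then $|y-y'|<n+k$, so they are equal. Thus $p$ resolves $f_k$.

Conversely, suppose $p$ resolves $f_k$ with $s<k(n-1)$. Fix $1\le t\le k$, and let $X_t$ be the set of cells $u$ with $p(u)+t\notin P$. Then

$$
|X_t|\le s+t<kn.
$$

Call the other cells *survivors*. For a survivor $u$, define $w_t(u)$ by $p(u+w_t(u))=p(u)+t$.

*Each small offset is one small displacement.* Suppose survivors $u,u'$ satisfy $\|u-u'\|_\infty\le k$. The pairs $(u,u')$ and $(u+w_t(u),u'+w_t(u'))$ have the same offset, and hence the same displacement. So $w_t(u)=w_t(u')$.

Some row and some column each contain fewer than $k$ cells of $X_t$. Consecutive survivors in either line are at distance at most $k$. Each line also has a survivor within distance $k-1$ of their crossing. Thus $w_t$ takes a single value $v_t\ne0$ on the survivors of both lines.

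At least $n-k+1$ cells of the row remain on the board after translation by $v_t$, and the same holds for the column. Hence $\|v_t\|_\infty\le k-1$. Since $p$ resolves $f_k$, every pair with offset $t$ has displacement $v_t$.

*These displacements cannot be additive.* We have $\|kv_1\|_\infty\ge k>\|v_k\|_\infty$. For $k=1$ this is already a contradiction. Otherwise there is a least $j$ with $2\le j\le k$ and $v_j\ne jv_1$.

If $x$, $x+1$ and $x+j$ all lay in $P$, we would have $v_j=v_1+v_{j-1}=jv_1$. So $x+1$ is a separator whenever $x$ and $x+j$ lie in $P$. This gives

$$
s\ge N-|X_j|>n^2-kn\ge kn,
$$

contradicting $s<k(n-1)$. ∎
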